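# Regulation of Cascaded Lags via Lookahead Simulation: Sharp Thresholds for the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-Raphson controller with lookahead simulation is known to regulate a stable linear plant with nonzero static gain if its horizon is long enough. This paper asks how much of the plant's step response the simulation has to see. We determine the worst-case answer exactly for cascades of first-order lags, assuming an exact model and a measured state. For any number of lags and any time constants, the loop is stable at every controller speed once the step response at the horizon reaches 15% of its final value. It is stable at all sufficiently high speeds once the response reaches 6%. For each order, the worst plant is the one with equal time constants. As the order grows, the sharp thresholds increase to two constants defined by the Gaussian distribution, numerically 0.143 and 0.058. The first threshold also guarantees global regulation when the cascade has smooth, smoothly invertible static nonlinearities at its input and output.

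## I. Introduction

A controller that acts on a predicted output has to choose how far ahead to predict. A short horizon gives an accurate prediction, but the input has had little effect by then, and the loop may be unstable. This tradeoff is central to the technique of Wardi, Seatzu, Egerstedt and Buckley [1].

To describe it, consider the single-input-single-output plant

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$

with step response $S(t)$. Simulating it for $T$ seconds with the input frozen gives the prediction

$$g(x,u)=Ce^{AT}x+S(T)u. \tag{2}$$

For a constant reference $r$ and a speed $\alpha>0$, the controller is

$$\dot u=\alpha\Big(\frac{\partial g}{\partial u}\Big)^{-1}\big(r-g(x,u)\big). \tag{3}$$

Lemma 1 of [1] shows that a stable plant yields a stable loop when $T$ is large enough, but it gives no value of $T$. The ratio $S(T)/S(\infty)$ measures the horizon without units, and its numerator is the derivative that the controller already computes. How large does this ratio have to be?

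The objective of this paper is to answer this question for the standard model of an overdamped process, a *cascade of $n$ lags*:

$$G(s)=C(sI-A)^{-1}B=\prod_{j=1}^n\frac1{1+\tau_js},\qquad \tau_j>0. \tag{4}$$

The realization is minimal, and the normalization $S(\infty)=1$ loses no generality. We find two sequences $a_n$ and $b_n$ with the following properties.

1. If $S(T)>a_n$, the loop is stable for every $\alpha>0$. If $S(T)>b_n$, it is stable for all large $\alpha$.
2. Neither constant can be lowered. When it is positive, the extremal cascades are exactly those with equal time constants.
3. We have
$$0=a_1<a_2<\cdots\to a_\infty,\qquad 0=b_1=\cdots=b_4<b_5<\cdots\to b_\infty .$$
The limits are the corresponding thresholds of a Gaussian impulse response, and they satisfy $0.14<a_\infty<0.15$ and $0.055<b_\infty<0.06$.

These results should be compared with several earlier ones. Ref. [2] reduces stability at high speeds to a root test, to be performed for each plant and horizon. Ref. [3] applies it to chains of integrators, which pass up to order four; the same bound on the order appears in continuous-time predictive control [4].

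The closest order-independent guarantee that we know is Åström's condition $S(T)>1/2$, obtained for a sampled regulator and monotone step responses [5]. It carries over to Eq. (3) by a one-line estimate given below. In predictive functional control, which uses a similar prediction, Ref. [6] suggests horizons at which the response has risen by roughly 40% to 80%, and Ref. [7] gives separate necessary and sufficient stability conditions. To our knowledge, neither the sharp fractions nor the extremal plants have been identified before.

The proof maximizes $S(T)$ over the cascades that fail a frequency condition. As in the work of Székely and Bakirov on Gaussian quadratic forms [8] (see also [9]), the optimality conditions involve the original distribution convolved with additional exponentials. We analyze them by the Rolle argument behind the variation-diminishing property [10]. The difficulty is that our kernel oscillates infinitely often, so its sign changes must be counted relative to a sinusoid whose phase has to be bounded first.

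Section II derives the thresholds and their consequences, Section III evaluates them, and Section IV concludes the paper.

## II. Stability and Regulation

### A. The closed-loop system

The matrix of the closed loop (1)–(3) is

$$\Phi_{T,\alpha}=\begin{pmatrix}A&B\\-\alpha Ce^{AT}/S(T)&-\alpha\end{pmatrix}.$$

If it is Hurwitz then $y(t)\to r$, by [1, Lemma 2] and the fact that the equilibrium does not depend on $\alpha$.

Let $h=S'$ be the impulse response, with $h=S=0$ for $t<0$. It is the density of a sum $X$ of independent exponential variables with means $\tau_j$. For real $t$ define

$$H(s,t)=\int_0^\infty h(t+\eta)e^{-s\eta}d\eta,\qquad F(s,t)=S(t)+H(s,t)=\mathbb E\,e^{-s(X-t)_+}. \tag{5}$$

Then $F(s,T)=S(T)+Ce^{AT}(sI-A)^{-1}B$ is the transfer function from $u$ to $g$, and

$$\det(sI-\Phi_{T,\alpha})=\det(sI-A)\Big(s+\frac{\alpha F(s,T)}{S(T)}\Big). \tag{6}$$

For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}F(s,T)\ge2S(T)-1$, which gives the one-half rule.

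Given $T>0$ and $\omega>0$, we say that the triple $(\tau,T,\omega)$ is

- of *type A* if $\operatorname{Re}F(i\omega,T)\le0$;
- of *type B* if $F(i\omega,T)=0$.

Define $a_n$ and $b_n$ as the suprema of $S(T)$ over the triples of type A and type B, respectively, having at most $n$ lags. An empty supremum is $0$. A triple attaining the supremum is called *extremal*. By rescaling time we can always assume that $\omega=1$.

We will use the following facts. The functions $h$ and $S$ are log-concave, being convolutions of log-concave functions, and they are analytic on $(0,\infty)$. With at least two lags, $h$ is absolutely continuous and has a mode $M$, with $h'>0$ on $(0,M)$ and $h'<0$ on $(M,\infty)$.

Let $J_\sigma$ denote convolution in $t$ with $\sigma^{-1}e^{-t/\sigma}\mathbf 1_{t\ge0}$, which appends a lag $\sigma$ to the cascade, and write $J_j=J_{\tau_j}$. Primes denote derivatives in $t$. For $K=S$ or $K=F$,

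$$K=J_\sigma K+\sigma(J_\sigma K)',\qquad \frac{\partial K}{\partial\tau_j}=-J_jK'. \tag{7}$$

The first identity holds for any bounded function $K$, and the second follows by differentiating Eq. (4). Moreover,

$$F'=sH,\qquad H'=sH-h,\qquad F=J_jS+(1+\tau_js)J_jH. \tag{8}$$

Finally, with $\Theta(\omega)=\sum_j\arctan(\omega\tau_j)$,

$$F(i\omega,t)=|G(i\omega)|e^{-i(\Theta(\omega)-\omega t)}+D(\omega,t), \tag{9}$$

where

$$D(\omega,t)=\int_0^\infty(1-e^{i\omega\eta})h(t-\eta)\,d\eta .$$

Note that $\operatorname{Re}D>0$ and $|D|\le2S(t)$ for $t,\omega>0$. Define

$$\psi(\omega,t)=\Theta(\omega)-\omega t+\arg D(\omega,t),\qquad |\arg D|<\pi/2 .$$

Thus $F(i\omega,t)=0$ if and only if $|D|=|G(i\omega)|$ and $\psi$ is an odd multiple of $\pi$.

### B. The phase of an extremal triple

**Lemma 1.** Suppose that the cascade has at least two lags.

(i) $\Theta(\omega)-\omega M<\pi/2$ for every $\omega>0$.

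(ii) On $0<t\le M$, we have $\operatorname{Im}D\le0$, the modulus $|D|$ is nondecreasing in $t$, and $\partial\psi/\partial t<0$.

(iii) For $0<t\le M$ and $0<\nu\le1$,
$$\operatorname{Re}D(\nu,t)\le2\operatorname{Re}D(1,t),\qquad |D(\nu,t)|\le5|D(1,t)|.$$

*Proof.* (i) Differentiating Eq. (4) in $s$ shows that $th(t)=\sum_j\tau_jJ_jh(t)$. Put $r_j=J_jh(M)/h(M)\in(0,1)$. Evaluating this identity and its derivative at $M$ gives $M=\sum_j r_j\tau_j$ and $\sum_j(1-r_j)=1$. Therefore

$$\Theta(\omega)-\omega M\le\sum_j(1-r_j)\arctan(\omega\tau_j)<\frac\pi2 .$$

(ii) Let $p(x)=1-\frac{\sin x}{x}$ and $q(x)=\frac{1-\cos x}{x}$. Integration by parts gives

$$D(\omega,t)=\int_0^\infty\eta\,\big(p(\omega\eta)-iq(\omega\eta)\big)\,h'(t-\eta)\,d\eta . \tag{10}$$

Here $h'\ge0$, so $\operatorname{Im}D\le0$. Next, $D'=-i\omega(S-D)$, and hence

$$\frac{\partial\log|D|}{\partial t}=-\frac{\omega S\operatorname{Im}D}{|D|^2}\ge0,\qquad \frac{\partial\psi}{\partial t}=-\frac{\omega S\operatorname{Re}D}{|D|^2}<0 .$$

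(iii) The function $p$ increases on $[0,\pi]$ and stays within $1/\pi$ of $1$ afterwards. Hence $p(\nu x)\le2p(x)$. The function $q$ increases on $[0,2]$ and never exceeds $1$, while $p\ge1/2$ on $[2,\infty)$. Hence $q(\nu x)\le q(x)+2p(x)$. Insert these bounds in Eq. (10). ∎

**Lemma 2.** If $a_n$ or $b_n$ is positive, it is attained. Every extremal triple $(\tau,T,1)$ has at least two lags and satisfies

$$\Lambda:=\Theta(1)-T<3\pi/2 .$$

*Proof.* A triple of either type with $\omega=1$ satisfies $S(T)\le|H(i,T)|$. We have $|H|\le1-S(T)$, and integration by parts gives $|H|\le2\sup h\le2/\max_j\tau_j$. Thus $S(T)\le1/2$, and $\tau$ is bounded along a maximizing sequence. Markov's inequality gives $T\le2\sum_j\tau_j$. Also, $0\ge\operatorname{Re}F\ge1-\mathbb EX^2/2$ keeps the vector $\tau$ away from zero. A limit point, with its zero time constants deleted, is therefore extremal. A single lag is impossible, since it has $\operatorname{Re}H>0$.

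By Eq. (9), $\cos\Lambda<0$. It therefore suffices to exclude $\Lambda\ge2\pi$, so suppose that this inequality holds. Then $T<M$ by Lemma 1(i). By concavity,

$$\Theta(\nu)-\nu T\ge\nu\Lambda,\qquad0\le\nu\le1. \tag{11}$$

We claim that for $0<\nu\le1/2$,

$$|G(i\nu)|>\operatorname{Re}D(\nu,T)\ \text{ for type A},\qquad|G(i\nu)|>|D(\nu,T)|\ \text{ for type B}. \tag{12}$$

Put $\rho=|G(i/2)|/|G(i)|$. We have $\operatorname{Re}D(1,T)\le|G(i)|$ for type A and $|D(1,T)|=|G(i)|$ for type B. If $\rho>5$, Eq. (12) thus follows from Lemma 1(iii).

If $\rho\le5$, we use the inequality

$$\frac{e^{\arctan x}}{1+x}\le\frac{1+x^2}{(1+x^2/4)^{3/2}},\qquad x\ge0 .$$

To check it, consider the logarithm of the right side divided by the left side. Its derivative has the sign of $1+9x-2x^2$, so it first increases and then decreases. Its limits at $0$ and $\infty$ are $0$ and $\log8-\pi/2>0$, so it is nonnegative. Consequently

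$$S(T)\le\mathbb Ee^{T-X}=e^{-\Lambda}\prod_j\frac{e^{\arctan\tau_j}}{1+\tau_j}\le e^{-\Lambda}\rho^2|G(i/2)|<\tfrac12|G(i/2)| .$$

Since $|D|\le2S(T)$, Eq. (12) follows in this case too.

*Type A.* By Eq. (11) there exists $\nu\le1/2$ with $\Theta(\nu)-\nu T=\pi$. Eqs. (9) and (12) give $\operatorname{Re}F(i\nu,T)<0$. This persists for a slightly larger $T$, contradicting extremality.

*Type B.* The angle $\psi(1,T)$ is an odd multiple of $\pi$ exceeding $3\pi/2$, so $\Lambda\ge\psi(1,T)\ge3\pi$. By Eq. (11), $\psi(\nu,T)>\pi$ on $[1/2,1]$. On the other hand, $\psi(\nu,T)<\pi$ for small $\nu$. Let $\nu_0<1/2$ be the largest solution of $\psi(\nu,T)=\pi$ in $(0,1]$.

By Lemma 1, $\psi(\nu,M)<\pi/2$. Hence $\psi(\nu,t(\nu))=\pi$ defines a continuous function $t(\nu)\in[T,M)$ on $[\nu_0,1]$, with $t(\nu)=T$ only at $\nu_0$. The difference $|G(i\nu)|-|D(\nu,t(\nu))|$ is positive at $\nu_0$ by Eq. (12), and nonpositive at $1$ by Lemma 1(ii). It vanishes at some $\nu>\nu_0$. This gives a triple of type B with the same cascade and a larger horizon, again a contradiction. ∎

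### C. The worst cascade

For $\lambda>0$ and $0\le\varphi<\pi$, consider the signed measure

$$v_0=\lambda\delta_0+\sin(t+\varphi)\mathbf 1_{t<0}\,dt. \tag{13}$$

**Lemma 3.** Let $v=J_{\sigma_N}\cdots J_{\sigma_1}v_0$ with $N\ge3$, and let $\beta=\sum_j\arctan\sigma_j-\varphi$. Suppose that $T>0$, $\beta-T<2\pi$, $v(T)=v'(T)=0$, and

$$v(t)>v(t-2\pi)\qquad\text{for }0<t\le T. \tag{14}$$

Then $\beta-T<\pi$ and $v''(T)>0$.

*Proof.* Put $v_j=J_{\sigma_j}v_{j-1}$ and $\beta_j=\sum_{l\le j}\arctan\sigma_l-\varphi$. For $t<0$ we have $v_j(t)=\gamma_j\sin(t-\beta_j)$ with $\gamma_j>0$. Iterating Eq. (14) gives $v(t)>\gamma_N\sin(t-\beta)$ on $(0,T]$. In particular $\sin(T-\beta)<0$. Together with $T-\beta>-2\pi$, this proves that $T-\beta>-\pi$.

Fix an integer $k\ge1$ so large that all the points $c_j=\beta_j-2\pi k$ are negative. They increase with $j$, and $v_j(c_j)=0$. A *chain* of length $L$ for $v_j$ is a sequence $c_j<t_1<\dots<t_L<T$ on which $v_j$ has the strict signs $+,-,+,\dots$. For $v_0$, the point $0$ counts as positive. To the right of $c_0$, the measure $v_0$ consists of $2k$ half-waves followed by a nonnegative part. Its chains therefore have length at most $2k+1$.

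For $t'<t''$ we have

$$\sigma_j\Big[e^{t/\sigma_j}v_j(t)\Big]_{t'}^{t''}=\int_{(t',t'']}e^{t/\sigma_j}\,v_{j-1}(dt).$$

Applying this on $(c_j,t_1],(t_1,t_2],\dots$ turns a chain for $v_j$ into a chain of the same length for $v_{j-1}$. If also $(-1)^Lv_j(T)\ge0$, the interval $(t_L,T]$ supplies one more point.

The function $v$ is positive at the $k$ points $\beta-2\pi l+\pi/2$, $1\le l\le k$, all of which lie in $(c_N,T)$. Strictly between any two consecutive ones lies a point congruent to $T$ modulo $2\pi$. There $v$ is negative, by Eq. (14) and $v(T)=0$. Thus $v_N$ has a chain of length $2k-1$.

Since $v_N(T)=v_{N-1}(T)=0$, the function $v_{N-2}$ has a chain of length $2k+1$. If $v_{N-2}(T)\le0$, then $v_{N-3}$, and hence $v_0$, would have a chain of length $2k+2$. This is impossible, so

$$0<v_{N-2}(T)=\sigma_N\sigma_{N-1}v''(T).\qquad∎$$

**Proposition 1.** Every extremal triple for $a_n$ or $b_n$ has exactly $n$ lags, and their time constants are equal. Consequently, each sequence is strictly increasing from its first positive term on.

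*Proof.* Let $(\tau,T,1)$ be extremal with $m$ lags, $2\le m\le n$. Throughout the proof $F$ and $H$ are evaluated at $s=i$, and a tilde denotes an application of $J_1$.

*Step 1: Multipliers.* By the Fritz John conditions there exist $\lambda\ge0$ and $\mu\in\mathbb C$, not both zero, such that

$$\mathcal L=\lambda S-\operatorname{Re}(\mu F)$$

is stationary in $(T,\tau_1,\dots,\tau_m)$. Since $S'(T)>0$ we have $\mu\ne0$, and we normalize $\mu=e^{i\varphi}$ with $0\le\varphi<2\pi$. For type A the constraint is an inequality, so $\varphi=0$ and $\operatorname{Re}F(i,T)=0$.

Put $w=\mathcal L'=\lambda h+\operatorname{Im}(e^{i\varphi}H)$. Then $w=h*v_0$, with $v_0$ given by Eq. (13). By Eq. (7), stationarity gives

$$w(T)=0,\qquad J_jw(T)=(J_jw)'(T)=0,\quad j=1,\dots,m. \tag{15}$$

Extending the sinusoid in Eq. (13) to the whole line, we can write

$$w(t)=|G(i)|\sin(t+\varphi-\Theta(1))+\ell(t),\qquad \ell(t)=\lambda h(t)-\int_0^\infty\sin(\eta+\varphi)h(t-\eta)\,d\eta. \tag{16}$$

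The next two steps show that $\lambda>0$, that $\varphi<\pi$, and that $\tilde w$ satisfies Eq. (14).

*Step 2: Type A.* At $T$, Eqs. (8) and (15) give $\operatorname{Im}\tilde H=-\lambda\tilde h$ and $\operatorname{Re}\tilde H=-\lambda\tilde h'$. Hence

$$0=\operatorname{Re}F=\tilde S-\lambda\tilde h'+\tau_1\lambda\tilde h\qquad\text{at }T .$$

It follows that $\lambda>0$ and $\lambda\tilde h'(T)>\tilde S(T)$. In particular $\tilde h'>0$ on $(0,T]$. On that interval $\tilde h'/\tilde S=(\tilde h'/\tilde h)(\tilde h/\tilde S)$ is nonincreasing, by log-concavity. Using $\sin\eta<\eta$, we obtain for $0<t\le T$

$$\tilde\ell'(t)>\lambda\tilde h'(t)-\int_0^\infty\eta\,\tilde h'(t-\eta)\,d\eta=\lambda\tilde h'(t)-\tilde S(t)>0 .$$

Since $\tilde\ell=0$ for $t\le0$ and $\tilde w-\tilde\ell$ is $2\pi$-periodic, $\tilde w$ satisfies Eq. (14).

*Step 3: Type B.* At $T$ we have $H=-S$ and $\tilde H=-\tilde S/(1+i\tau_1)$. Eq. (15) becomes

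$$\lambda\frac{h}{S}=\sin\varphi,\qquad\lambda\frac{\tilde h}{\tilde S}=\frac{\sin\varphi-\tau_1\cos\varphi}{1+\tau_1^2}\qquad\text{at }T. \tag{17}$$

The right sides cannot both vanish, so $\lambda>0$ and $\sin\varphi>0$. Since $h/S$ is nonincreasing,

$$\lambda h(t)\ge S(t)\sin\varphi,\qquad t\le T. \tag{18}$$

Applying $J_1$ and comparing with Eq. (17) gives $-\cos\varphi\ge\tau_1\sin\varphi>0$. Thus $\pi/2<\varphi<\pi$.

Integration by parts gives $\ell(t)=\int_0^\infty\kappa(\eta)h'(t-\eta)\,d\eta$, where for $\eta>0$

$$\kappa(\eta)=\lambda-\sin\varphi\sin\eta-\cos\varphi\,(1-\cos\eta)>\lambda-\eta\sin\varphi .$$

We have $T<M$. Otherwise $-\operatorname{Im}H(i,T)$ would be the sine transform of a strictly decreasing positive function, and hence nonzero. Since $\kappa$ is $2\pi$-periodic, it follows for $0<t\le T$ that

$$w(t)-w(t-2\pi)=\int_0^{2\pi}\kappa(\eta)h'(t-\eta)\,d\eta>\int_0^{2\pi}(\lambda-\eta\sin\varphi)h'(t-\eta)\,d\eta .$$

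The last integrand changes sign at most once, from positive to negative. Its integral over $(0,\infty)$ is nonnegative by Eq. (18), and hence so is its integral over $(0,2\pi)$. Therefore $w$ satisfies Eq. (14). The difference $w(t)-w(t-2\pi)$ vanishes for $t\le0$, so this property is preserved by every $J_\sigma$. In particular it holds for $\tilde w$.

*Step 4: The lags are equal.* For $\tilde w$, Lemma 2 gives

$$\beta-T=\Lambda+\arctan\tau_1-\varphi<2\pi .$$

Lemma 3 then yields $\beta-T<\pi$ and

$$w'(T)=\tau_1\tilde w''(T)>0. \tag{19}$$

Suppose that $\tau_j\ne\tau_1$, and let $v=J_j\tilde w$. Both $v+\tau_1v'=J_jw$ and $v+\tau_jv'=J_1w$ vanish at $T$, so $v(T)=v'(T)=0$. The extra lag preserves Eq. (14) and adds less than $\pi/2$ to $\beta$. Lemma 3 applies again and gives $w(T)=\tau_1\tau_jv''(T)>0$. This contradicts Eq. (15).

*Step 5: All $n$ lags are present.* Suppose that $m<n$. Append a small lag $\varepsilon$ and add $\varepsilon$ to the horizon. For $K=S$ or $K=F$, the value $K(T)$ becomes

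$$\int_0^\infty e^{-\eta}K\big(T+\varepsilon(1-\eta)\big)d\eta=K(T)+\tfrac12\varepsilon^2K''(T)+O(\varepsilon^3).$$

This holds uniformly near the extremal triple, since $K$ is bounded and is smooth near $T$.

The constraint can be restored, with equality, by an $O(\varepsilon^2)$ change of $(T,\tau_1)$. For type A this is because $\operatorname{Re}F'(i,T)=\lambda h(T)\neq0$. For type B, the derivative of $F$ in $(T,\tau_1)$ is invertible because Eq. (17) has no solution with $\lambda=0$, and Brouwer's theorem applies.

By stationarity, this correction changes $\mathcal L$ by $O(\varepsilon^3)$. On the constraint we have $\mathcal L=\lambda S$. Hence $\lambda S$ has increased by $\frac12\varepsilon^2w'(T)+O(\varepsilon^3)$, which is positive by Eq. (19). This contradicts extremality.

Finally, $a_{n+1}=a_n>0$ would give an extremal triple for $a_{n+1}$ with only $n$ lags, and likewise for $b_n$. ∎

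### D. The plant as a linear cascade

**Proposition 2.** If a cascade of $n$ lags has $S(T)>a_n$, then $\Phi_{T,\alpha}$ is Hurwitz for every $\alpha>0$. If $a_n>0$, then for each $\alpha>0$ there exist a cascade of $n$ equal lags and a horizon with $S(T)=a_n$ such that $\Phi_{T,\alpha}$ is not Hurwitz.

*Proof.* If $S(T)>a_n$, then $\operatorname{Re}F(\cdot,T)$ is positive on the imaginary axis and at infinity. By the minimum principle it is positive in the closed right half-plane, so Eq. (6) has no root there.

At an extremal triple of type A, Steps 1 and 2 above give $F(i,T)=-i\zeta$ with $\zeta=\lambda h(T)>0$. Multiply $\tau$ and $T$ by $c=a_n/(\alpha\zeta)$. Then $i/c$ is a root of Eq. (6). ∎

**Proposition 3.** If a cascade of $n$ lags has $S(T)>b_n$, then $\Phi_{T,\alpha}$ is Hurwitz for all sufficiently large $\alpha$. If the $n$ lags are equal and $0<S(T)<b_n$, then $\Phi_{T,\alpha}$ has an eigenvalue with positive real part for all sufficiently large $\alpha$.

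*Proof.* The polynomial $P_T(s)=\det(sI-A)F(s,T)/S(T)$ is monic of degree $n$, and $P_T(0)\ne0$. By Eq. (6), as $\alpha\to\infty$, $n$ eigenvalues of $\Phi_{T,\alpha}$ converge to its roots. The remaining one tends to $-\infty$, as the trace shows.

The polynomial $P_T$ is Hurwitz when $S(T)>1/2$, and it has no imaginary root while $S(T)>b_n$. Continuity in $T$ proves the first assertion.

For the second, let $s=i\omega$, $\omega>0$, be a root of $P_T$. By Eqs. (7) and (8),

$$\frac{\partial F}{\partial T}=-sS,\qquad \frac{\partial F}{\partial\tau_j}=\frac{sJ_jS}{1+\tau_js}.$$

Since $F$ depends only on $sT$ and the products $s\tau_j$,

$$\frac{\partial F}{\partial s}=-TS+\sum_j\frac{\tau_jJ_jS}{1+i\omega\tau_j}.$$

This number has a negative imaginary part. Hence the root is simple, and $ds/dT=i\omega S/(\partial F/\partial s)$ has a negative real part. Thus roots cross the imaginary axis only from right to left as $T$ increases. For $n$ equal lags, Proposition 1 gives a crossing when $S(T)=b_n$. Every smaller horizon therefore has a root in the open right half-plane. ∎

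*Remarks:* 1). Theorem 1 of [2] gives bounds on the state, uniform in large $\alpha$, provided that two polynomials are Hurwitz. Here these polynomials are $P_T(s)$ and $s+1$. Thus $S(T)>b_n$ implies this property, called $\alpha$-stability in [2].

2). The proof also shows that, for every cascade, the horizons for which $P_T$ is Hurwitz form a half-line.

### E. The plant as a cascade with static nonlinearities

Suppose that the plant is

$$\dot x=Ax+Bf_1(u),\qquad y=f_2(Cx), \tag{20}$$

where $(A,B,C)$ is a cascade of $n$ lags and $f_1,f_2$ are $C^2$ diffeomorphisms of $\mathbb R$. No bounds on their slopes are assumed. The lookahead simulation gives $g=f_2(z)$, where $z=Ce^{AT}x+S(T)v$ and $v=f_1(u)$. The following result is obtained by the classical Lur'e–Popov argument [11].

**Proposition 4.** If $S(T)>a_n$, then for every $\alpha>0$ and every constant $r$, the loop (3), (20) has a globally asymptotically stable equilibrium, at which $y=r$.

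*Proof.* Eq. (3) becomes

$$\dot v=-N(z),\qquad N(z)=\frac{\alpha\,(f_2(z)-r)}{S(T)f_2'(z)} .$$

The function $N$ has the sign of $z-z^*$, where $z^*=f_2^{-1}(r)$. Put $\xi=\dot x$. Then $\dot\xi=A\xi+B\dot v$ and $\dot z=Ce^{AT}\xi+S(T)\dot v$, a system with transfer function $F(\cdot,T)$.

The matrix $A$ is Hurwitz, and $\operatorname{Re}F>0$ on the imaginary axis including infinity. The Kalman–Yakubovich–Popov lemma thus gives $\Pi\succ0$ and $\varepsilon>0$ such that

$$\frac d{dt}\,\xi^\top\Pi\xi\le\dot v\dot z-\varepsilon(\|\xi\|^2+\dot v^2).$$

Hence $V=\xi^\top\Pi\xi+\int_{z^*}^zN$ satisfies $\dot V\le-\varepsilon(\|\xi\|^2+N(z)^2)$.

Since $F(0,T)=1$, we have $z-v=Ce^{AT}A^{-1}\xi$, so $(\xi,z)$ are global coordinates. In them $V$ is positive definite about $(0,z^*)$, and it bounds $\xi$, hence $z-v$. As $\dot v$ has the sign of $z^*-z$, the variable $v$ is bounded too. LaSalle's principle gives convergence to $(0,z^*)$, where $Cx=v=z^*$. ∎

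## III. Evaluation of the Thresholds

By Proposition 1, it suffices to consider equal lags.

### A. Short cascades

**Proposition 5.** We have $a_1=0$ and $a_2=e^{-T_2}(1-T_2)^2/8$, where $T_2\in(0,1)$ solves $e^T-1-T=(1-T)^2/8$. Moreover, $b_n=0$ if and only if $n\le4$.

*Proof.* One lag was treated in Lemma 2. For $n$ unit lags and $z=T(1+s)$, Eq. (5) gives

$$F(s,T)=e^{-T}\Big(\frac Tz\Big)^n\Big(\sum_{j<n}\frac{z^j}{j!}+cz^n\Big),\qquad c=\sum_{j\ge n}\frac{T^{j-n}}{j!}. \tag{21}$$

For $n=2$ and $x=1/(1+\omega^2)$, this yields

$$e^T\operatorname{Re}F=e^T-1-T+(T-1)x+2x^2 .$$

Minimizing over $x\in(0,1)$ gives $a_2$.

For $n=4$, the Routh test shows that the polynomial in Eq. (21) is Hurwitz if $c<1/18$. This holds for $T\le1$, where $c\le e-8/3$. For $T\ge1$, put $z=1+\zeta$ to obtain

$$c\zeta^4+(4c+\tfrac16)\zeta^3+(6c+1)\zeta^2+(4c+\tfrac52)\zeta+c+\tfrac83 .$$

Its third Hurwitz determinant is $64c^3+16c^2+\frac{10}3c+\frac{37}{108}>0$, so its roots have $\operatorname{Re}z<1$. In both cases the zeros of $F$ have $\operatorname{Re}s<0$. Hence $b_4=0$.

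For $n=5$ and $T\to0$, the polynomial converges to $\sum_{j\le5}z^j/j!$, which has two roots in the open right half-plane by the Routh test. Thus $P_T$ has such roots for small $T$, and Proposition 3 implies that $b_5>0$. ∎

Numerically, $T_2\approx0.321$ and $a_2\approx0.042$. For two unit lags, every speed is therefore stabilizing when $T\ge0.33$, whereas the one-half rule requires a horizon of about $1.68$.

### B. Long cascades

In this subsection $h$ and $S$ denote the standard normal density and distribution function, and $F$, $H$, $D$, $\psi$ are defined from them as before. Eq. (9) holds with $G(s)=e^{s^2/2}$ and $\Theta=0$. Lemma 1(ii) holds for $t\le0$, with the same proof. Since $h'=-th$,

$$\frac{\partial F}{\partial t}=sH,\qquad\frac{\partial F}{\partial s}=(s+t)H-h(t). \tag{22}$$

Define

$$a_\infty=\sup\{S(t):\operatorname{Re}F(i\omega,t)\le0\text{ for some }\omega>0\},$$

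$$b_\infty=\sup\{S(t):F(i\omega,t)=0\text{ for some }\omega>0\}.$$

We call the corresponding pairs $(t,\omega)$ type A and type B.

**Proposition 6.** $a_n\to a_\infty$ and $b_n\to b_\infty$.

*Proof.* Take $n$ lags equal to $n^{-1/2}$ and write $T=\sqrt n+t$. By the central limit theorem and equicontinuity, their functions $S$ and $F$ converge to the Gaussian ones locally uniformly in $(t,\omega)$.

For $n\ge5$ the extremal values of $S$ lie in $[b_5,1/2]$, so the extremal $t_n$ are bounded. The densities are uniformly bounded by Stirling's formula, so the estimate $S\le|H|\le2\sup h/\omega$ bounds $\omega_n$. A limit point is a Gaussian pair of the same type, with $\omega>0$ because $F(0,t)=1$. Thus $\lim a_n\le a_\infty$ and $\lim b_n\le b_\infty$.

Conversely, at a Gaussian zero of $F$, Eq. (22) gives $\partial F/\partial t=-i\omega S$ and $\operatorname{Re}\partial F/\partial\omega=\omega S$. The zero is thus nondegenerate and persists under small uniform perturbations. Hence $\lim b_n\ge b_\infty$.

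Finally, every Gaussian pair of type A is a limit of pairs with $\operatorname{Re}F<0$. If $F=0$ this follows from nondegeneracy. If $\operatorname{Re}F=0\ne\operatorname{Im}F$, it follows from $\partial\operatorname{Re}F/\partial t=-\omega\operatorname{Im}F$. Strict negativity persists for large $n$, so $\lim a_n\ge a_\infty$. ∎

**Proposition 7.** $0.14<a_\infty<0.15$ and $0.055<b_\infty<0.06$.

*Proof.* Write $t=-d$. A pair of either type has $S(t)\le1/2$ and $\cos\omega d<0$, so $d>0$. The numerical values below can be checked from the convergent series

$$D(\omega,-d)=-\sum_{k\ge1}m_k(i\omega)^k,\qquad m_k=\int_0^\infty\frac{\eta^k}{k!}h(d+\eta)\,d\eta .$$

Its coefficients satisfy $km_k=m_{k-2}-dm_{k-1}$, with $m_{-1}=h(d)$ and $m_0=S(-d)$.

*Type A.* We have

$$\operatorname{Re}F=e^{-\omega^2/2}\cos\omega d+\operatorname{Re}D(\omega,-d).$$

The last term decreases in $d$, by its definition. It increases in $\omega$, because $\int_0^\infty e^{-d\eta-\eta^2/2}\cos\omega\eta\,d\eta$ is a multiple of the convolution of a Cauchy and a normal density, and hence is symmetric and unimodal. Consequently a pair of type A with $d\le1.04$ yields one with $d=1.04$, at the frequency $\omega d/1.04>\pi/2.08>1.51$.

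For $d=1.04$ and $\omega>\pi/2.08$,

$$-e^{-\omega^2/2}\cos\omega d\le1.04(\omega-1.51)e^{-\omega^2/2}.$$

The right side is below $0.057$ for $\omega\le1.77$, and below $0.070$ for all $\omega$. On the other hand, Taylor's inequality for the cosine gives

$$\operatorname{Re}D\ge m_2\omega^2-m_4\omega^4+m_6\omega^6-m_8\omega^8,$$

where $m_2\approx0.034462$, $m_4\approx0.005034$, $m_6\approx0.0005431$ and $m_8\approx0.0000467$. This bound exceeds $0.057$ at $\omega=1.51$ and $0.070$ at $\omega=1.77$. By monotonicity of $\operatorname{Re}D$, there is no pair of type A with $d=1.04$. Thus $a_\infty\le S(-1.04)<0.15$.

At $d=1.08$ and $\omega=1.8$, the two terms of $\operatorname{Re}F$ are below $-0.072$ and $0.068$, respectively. Thus $a_\infty\ge S(-1.08)>0.14$.

*Type B.* Put $W=D(\omega,-d)e^{\omega^2/2+i\omega d}$. Its argument is $\psi>-\pi/2$, and $F=0$ means that $W=-1$. By Lemma 1(ii), $|W|$ is nonincreasing and $\psi$ is increasing in $d$.

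Both increase in $\omega$. Indeed, Eq. (22) gives

$$W_\omega=(m_0\omega-im_1)e^{\omega^2/2+i\omega d}.$$

The ratio $W_\omega/W=(m_0\omega-im_1)/D$ has a positive real part, since its numerator and denominator lie in the fourth quadrant. Hence $|W|$ increases, and it does so from $0$ to $\infty$.

Next, $\chi(\omega)=\arg W_\omega=\omega d-\frac\pi2+\arctan(m_0\omega/m_1)$ is increasing and concave, so $R=|W_\omega|/\chi_\omega$ is increasing. Since $W=0$ at $\omega=0$,

$$\operatorname{Im}(W_\omega\overline W)=|W_\omega|\int_0^\omega\sin\big(\chi(\omega)-\chi(\nu)\big)R(\nu)\,d\chi(\nu).$$

In the variable $\chi(\omega)-\chi(\nu)$, this is a sine transform of a decreasing positive function, and it is therefore positive. Hence $\psi$ increases.

At $\omega=2.49$ we have the following values.

| $d$ | $D$ | $\lvert W\rvert$ | $\psi$ |
|---|---|---|---|
| 1.56 | $0.0337-0.0320i$ | 1.03 | 3.125 |
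| 1.59 | $0.0314-0.0301i$ | 0.97 | 3.195 |

A zero with $d\le1.56$ would give $|W|\le1$ and $\psi\ge\pi$ at $d=1.56$ and the same frequency. By the first row, these inequalities require $\omega<2.49$ and $\omega>2.49$, respectively. Thus $b_\infty\le S(-1.56)<0.06$.

Along the continuous curve $|W|=1$, the table shows that $\psi<\pi$ at $d=1.56$ and $\psi>\pi$ at $d=1.59$. There is a zero in between, so $b_\infty\ge S(-1.59)>0.055$. ∎

Solving the defining equations numerically gives $a_\infty\approx0.143$ and $b_\infty\approx0.058$. The 15% and 6% rules rely only on Proposition 7.

## IV. Conclusions

This paper determines how far the lookahead simulation must run, in the worst case, for a cascade of first-order lags. Reaching 15% of the step response ensures regulation at every controller speed, also with the static nonlinearities of Eq. (20). For the linear plant, speeding up the controller lowers the requirement to 6%. It removes the requirement for all cascades of a given order exactly when that order is at most four. Equal lags are the worst case, and long cascades approach a Gaussian limit.

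The proofs use the factorization of the plant into real first-order lags. Whether thresholds below one half hold for natural classes of plants with zeros or complex poles remains open.
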